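\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\textsc{Opt}}

\title{Balanced Districting on Grid Graphs with Dependent Weights:\\ Tight Bounds on the Price of Contiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grid graph with random nonnegative vertex weights is to be divided into $k$ parts so that the expected weight of the heaviest part is small. Hettle, Zhu, Gupta and Xie showed that for independent weights, requiring connected parts costs only a constant factor. We determine how much of this guarantee survives when the weights are only $t$-wise independent, for every fixed $t$ and up to constants depending on $t$. The worst-case factor is $\Theta(k^{1/t})$ if weight may lie on the border of the grid. It is $\Theta(k^{1/(\lfloor 3t/2\rfloor+1)})$ if the weights are surrounded by a sufficiently wide empty margin, and we find its order for every margin width in between. With a wide margin, contiguity thus costs $\Theta(\sqrt k)$ under arbitrary dependence and $\Theta(k^{1/4})$ under pairwise independence. The lower bounds hold for all connected partitions, even those chosen with knowledge of the joint distribution. The upper bounds come from striping algorithms that use only the marginals.
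\end{abstract}

\section{Introduction}\label{sec:intro}

Police beats and fire territories are drawn before the workload they must serve is known. Hettle, Zhu, Gupta and Xie~\cite{hettle} model this task as the partition of a grid graph with random vertex weights, and they judge a partition by three criteria:
\begin{itemize}
\item[(i)] \emph{Contiguity:} every part induces a connected subgraph.
\item[(ii)] \emph{Balance:} the heaviest part has small expected weight.
\item[(iii)] \emph{Compactness:} few edges join different parts.
\end{itemize}
Their Theorem~5 shows that the first two criteria barely conflict when the weights are independent. Their algorithm \textsc{Stochastic Partition} cuts a Hamiltonian path into intervals, and its balance is within a constant factor of that of the best partition, connected or not.

Mutual independence is a strong assumption for emergency calls, since one storm or one public event raises the workload of a whole neighborhood. It is also more than the stochastic weights model in Section~1.1 of~\cite{hettle} asks for, which is only that the weights be uncorrelated. We ask how far the guarantee extends when independence is weakened. The obstacle is geometric. A local surge should be shared among many parts, but only so many connected parts can reach the same place in a planar graph.

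\subsection{Problem Formulation}\label{subsec:formulation}

A \emph{grid graph} $G=(V,E)$ is an $m\times n$ rectangular grid in which at most one diagonal may be added to each unit square. This covers the adjacency graphs of both the square and the hexagonal meshes in~\cite{hettle}. Each vertex has a random weight $X_v\ge0$ with finite mean, and the weights are not all almost surely zero. We write $X(U)=\sum_{v\in U}X_v$. The \emph{load} of a partition $\mathcal P=\{V_1,V_2,\dots\}$ is
\[
L(\mathcal P)=\E\Big[\max_i X(V_i)\Big].
\]
Let $\OPT_S$ be the least load of a partition into at most $k$ parts, and let $\OPT_C$ be the least load of a contiguous one. If $|V|\ge k$, asking for exactly $k$ parts changes neither value, since we can split leaves off spanning trees of the parts. The \emph{price of contiguity} is $\OPT_C/\OPT_S$.

The weights are \emph{$t$-wise independent} if every $t$ of them are independent. For $t=1$ this is no restriction. They have \emph{margin} $d\ge0$ if they vanish in the first and last $d$ rows and in the first and last $d$ columns. The other vertices form the \emph{core}. Parts may use the margin, as districts may use uninhabited land around a city. The margin separates the effect of the border from the effect of planarity itself.

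Throughout, $t\ge1$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $t$. Put
\begin{equation}\label{eq:params}
\tau=\lfloor t/2\rfloor+1,\qquad \mu_*=\min\big\{d+1,\;k^{1/(t+\tau)}\big\},\qquad \Lambda=(k/\mu_*^{\tau})^{1/t}.
\end{equation}

\subsection{Contributions}

Our main result gives the worst-case price of contiguity for all $k$ and $d$.

\begin{theorem}\label{thm:main}
Fix $t\ge1$. For all $k\ge1$ and $d\ge0$, the supremum of $\OPT_C/\OPT_S$ over grid graphs with $t$-wise independent weights of margin $d$ is
\[
\Theta(\Lambda)=\Theta\left(\Big(\frac{k}{(d+1)^{\lfloor t/2\rfloor+1}}\Big)^{1/t}+k^{1/(\lfloor 3t/2\rfloor+1)}\right).
\]
\end{theorem}

For $t=1,2,3,4,5,\dots$ and wide margins, the exponents of $k$ are $\frac12,\frac14,\frac15,\frac17,\frac18,\dots$. In particular, no fixed degree of independence gives a constant factor. Theorem~\ref{thm:main} combines the first two of the following results.
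\begin{itemize}
\item[(i)] On every sufficiently large grid graph we construct $t$-wise independent $\{0,1\}$ weights of margin $d$ with $\OPT_S=O(1)$ and $\OPT_C=\Omega(\Lambda)$ (Theorem~\ref{thm:lower}). For $t\ge2$ these weights are uncorrelated, and each has variance at most its mean.
\item[(ii)] We match this bound (Theorem~\ref{thm:upper}). For narrow margins it is enough to cut a Hamiltonian path. For wider margins we use thin parallel stripes that are bent at random on many scales.
\item[(iii)] We show that the gain from a margin must be paid for in compactness. For infinitely many $k$ there are weights supported on a square for which any contiguous partition that cuts at most $\gamma\ge1$ times as many edges there as the division into $k$ subsquares loses a factor $\Omega(k^{1/t}/\gamma)$, whatever the margin (Theorem~\ref{thm:compact}).
\end{itemize}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:striping} the algorithms. Four lemmas are proved in Appendix~\ref{app:proofs}.

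\section{Related Work}\label{sec:related}

The closest work is~\cite{hettle}, which combines the striping method of Christou and Meyer~\cite{christou} with the stochastic load balancing of Kleinberg, Rabani and Tardos~\cite{krt}. We borrow the snake order of stripes from the former and the truncation of large weights from the latter. Table~\ref{table:guarantees} compares the guarantees. We know of no earlier bounds on the price of contiguity in grids with dependent weights. Related ratios have been studied for connected bundles in fair division~\cite{bei}, and for the cost of ignoring correlations in stochastic optimization~\cite{agrawal}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Weights} & \textbf{No margin} & \textbf{Margin $d\ge\sqrt k$}\\\hline\hline
Independent \cite{hettle} & $O(1)$ & $O(1)$\\\hline\hline
Arbitrary [this work] & $\Theta(k)$ & $\Theta(k^{1/2})$\\\hline
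Pairwise independent [this work] & $\Theta(k^{1/2})$ & $\Theta(k^{1/4})$\\\hline
$t$-wise independent, $t$ fixed [this work] & $\Theta(k^{1/t})$ & $\Theta(k^{1/(\lfloor 3t/2\rfloor+1)})$\\\hline
\end{tabular}
\caption{Worst-case value of $\OPT_C/\OPT_S$ on grid graphs.}
\label{table:guarantees}
\end{table}

The exponent $1/t$ is familiar from hashing. If $k$ balls are placed in $k$ bins $t$-wise independently, a folklore moment argument bounds the expected size of the fullest bin by $O(k^{1/t})$. This is attained, as shown by Alon et al.~\cite{alon} for $t=2$ and by Knudsen and St\"ockel~\cite{knudsen} in general. There the bins are fixed before the distribution is chosen. Here the parts are chosen afterwards, so one distribution must defeat every connected partition while leaving some disconnected partition balanced.

The largest probability that $t$-wise independent bits are all one was bounded from above by Benjamini, Gurel-Gurevich and Peled~\cite{bgp} and from below by Peled, Yadin and Yehudayoff~\cite{pyy}. The probability in our Lemma~\ref{lem:block} has the order found in those papers. We prove the lemma directly because we also need a coupling with independent bits. Lemma~\ref{lem:incidence} uses the sampling method of Clarkson and Shor~\cite{clarkson}. Our random stripes are inspired by the unpredictable paths of Benjamini, Pemantle and Peres~\cite{bpp} and of H\"aggstr\"om and Mossel~\cite{hm}, which also draw on randomness at many scales.

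\section{Lower Bounds}\label{sec:lower}

We arrange the weighted vertices in \emph{blocks} of $\mu Q$ vertices, each of which has weight one with probability $1/Q$. A block therefore has mean weight $\mu$. Occasionally a block \emph{floods}, and all its vertices get weight one. We first make floods as frequent as we can under $t$-wise independence. We then show that a typical block meets only $O(\mu)$ connected parts, so that a flood puts weight $\Omega(Q)$ on one of them.

\subsection{Weights with Local Surges}

\begin{lemma}\label{lem:block}
There is $c_0=c_0(t)\in(0,1)$ with the following property. Let $\mu\ge1$ and $Q\ge2t+3$ be integers, and put $q=\mu Q$ and $\eta=c_0\,\mu^{\lceil t/2\rceil}/q^t$. There is a randomized rule that maps two vectors $Y,Y'\in\{0,1\}^q$ to a vector in $\{0,1\}^q$ such that:
\begin{itemize}
\item[(a)] The rule first tosses its own coin, and with probability $\eta$ it floods, returning the all-ones vector. Otherwise it returns $Y$, $Y'$ or the zero vector.
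\item[(b)] If the $2q$ input bits are independent $\mathrm{Bernoulli}(1/Q)$ variables, the output bits are $t$-wise independent $\mathrm{Bernoulli}(1/Q)$ variables.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof Sketch:} We add an atom at $q$ to the binomial distribution and restore its first $t$ moments by Lagrange interpolation. Apart from atoms at $0$ and $q$, the probabilities change by small factors, and such a change can be produced by choosing between two samples. The full proof is in Appendix~\ref{app:proofs}.\qed

\medskip
We now couple the blocks so that a disconnected partition has constant load.

\begin{lemma}\label{lem:weights}
Let $\mu\ge1$ be an integer, let $Q\ge2t+3$ be a power of two, and put $B=Q^t\mu^{\tau-1}$. There are $t$-wise independent $\mathrm{Bernoulli}(1/Q)$ weights on $B$ blocks of $\mu Q$ vertices each such that:
\begin{itemize}
\item[(a)] Some partition of these vertices into $\mu B$ bins has load at most $2t+1$.
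\item[(b)] In any fixed set of at least $B/2$ blocks, some block floods with probability at least $1-e^{-c_0/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Index the blocks by pairs $(j,b)$ with $j\in[B/Q]$ and $b\in\mathbb F_Q$, and the vertices of a block by $i\in[\mu Q]$. For each pair $(j,i)$, choose uniformly random monic polynomials $g_{j,i},g'_{j,i}$ of degree $t$ over $\mathbb F_Q$, all independently. Block $(j,b)$ receives the inputs
\[
Y_i=\mathbf 1[g_{j,i}(b)=0],\qquad Y'_i=\mathbf 1[g'_{j,i}(b)=0].
\]
Its weights are given by the rule of Lemma~\ref{lem:block}, with fresh randomness for each block.

The values of such a polynomial at any $t$ points are independent and uniform. Hence the input bits of any $t$ blocks are mutually independent. These blocks then have independent outputs, each of which is $t$-wise independent. Any $t$ vertices lie in at most $t$ blocks, so the weights are $t$-wise independent.

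Since $\lceil t/2\rceil+\tau-1=t$, we have $\eta B=c_0$. Blocks flood independently, which gives (b). For (a), let bin $(j,i)$ consist of the $i$th vertex of each block $(j,b)$, $b\in\mathbb F_Q$. Each polynomial has at most $t$ roots. So every bin has weight at most $2t$ plus the total number of flooded blocks, whose mean is $c_0<1$.
\end{proof}

\subsection{Contiguous Partitions}

Call a pair consisting of a part and a block an \emph{incidence} if they share a vertex.

\begin{lemma}\label{lem:incidence}
In a grid graph, place $B$ blocks side by side, each a rectangle with $\mu$ rows and $Q$ columns, with exactly $d$ rows above them. For every contiguous partition into at most $k$ parts, the number $I$ of incidences satisfies
\[
I\le k+2(\mu+Q)B\qquad\text{and}\qquad I\le 2e\big(k+(d+\mu)B\big).
\]
\end{lemma}

\begin{proof}
A connected part that meets a block either lies inside it or contains one of its at most $2(\mu+Q)$ border vertices. This gives the first bound.

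For the second, put $H=d+\mu$. For each incidence, choose a column in which the part meets the block. Follow this column down from the top row of the grid to the first vertex of the part. At most $H-1$ vertices come before that vertex, and we call them the \emph{approach} of the incidence. Now sample each part independently with probability $1/H$. An incidence \emph{survives} if its part is sampled and no part meeting its approach is sampled. This has probability at least $\frac1H(1-\frac1H)^{H-1}\ge\frac1{eH}$.

For each block, add a vertex above the grid and join it to the top-row vertices in the columns of that block. The graph stays planar. Contract each sampled part to a vertex. Contract each new vertex together with the approaches of the surviving incidences of its block. The contracted sets are connected and pairwise disjoint, and every surviving incidence gives an edge between a different pair of them. These edges form a simple bipartite planar graph, which has at most twice as many edges as vertices. Taking expectations gives $I/(eH)\le2(k/H+B)$.
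\end{proof}

\begin{theorem}\label{thm:lower}
Fix $t\ge1$, and let $k\ge1$ and $d\ge0$. Every grid graph with sufficiently many rows and columns carries $t$-wise independent $\{0,1\}$ weights of margin $d$ with $\OPT_S=O(1)$ and $\OPT_C=\Omega(\Lambda)$.
\end{theorem}

\begin{proof}
Let $\mu=\lceil\mu_*\rceil$, and let $Q$ be the least power of two that is at least $\max\{\Lambda,2t+3\}$. Since $\Lambda\ge\mu_*\ge1$, we have $\mu\le2\mu_*$ and $Q=O(\Lambda)$. Take the weights of Lemma~\ref{lem:weights}. Place the blocks in the core as in Lemma~\ref{lem:incidence}, which needs $\mu+2d$ rows and $BQ+2d$ columns. All other vertices get weight zero. By~\eqref{eq:params},
\[
k=\Lambda^t\mu_*^\tau\le Q^t\mu^\tau=\mu B=O(k).
\]
We can therefore merge the bins, $O(1)$ at a time, into at most $k$ parts. Hence $\OPT_S=O(1)$.

Fix a contiguous partition. If $\mu_*=d+1$, then $d+\mu\le2\mu$, and the second bound of Lemma~\ref{lem:incidence} gives $I=O(\mu B)$. Otherwise $\Lambda=\mu_*$, so $Q=O(\mu)$, and the first bound gives $I=O(\mu B)$. In both cases at least half of the blocks meet $O(\mu)$ parts each. One of these blocks floods with probability $\Omega(1)$. Its weight $\mu Q$ is then shared by $O(\mu)$ parts, so some part has weight $\Omega(Q)=\Omega(\Lambda)$.
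\end{proof}

A margin does not help a method that cuts a vertex ordering fixed in advance into intervals, such as \textsc{Dynamic Partition} on the striping path of~\cite{hettle}. Indeed, in a large enough core, take $\mu=1$ and $Q=\Theta(k^{1/t})$ with $B=Q^t\ge k$. Let the blocks be consecutive runs of $Q$ core vertices in the ordering. A partition into at most $k$ intervals has at most $k+B\le2B$ incidences. The same argument shows that its load is $\Omega(k^{1/t})$, while $\OPT_S=O(1)$.

\subsection{Compact Partitions}

A margin does not help compact partitions either. For comparison, dividing an $s\times s$ square into $k\ge4$ equal subsquares cuts $\Theta(s\sqrt k)$ edges.

\begin{theorem}\label{thm:compact}
Fix $t\ge1$. Let $r\ge4$ be a power of two with $r^2\ge2t+3$, and put $k=r^{2t}$ and $s=r\sqrt k$. Let $R$ be any $s\times s$ square in a grid graph. There are $t$-wise independent weights supported on $R$ with $\OPT_S\le2t+1$ and the following property. For every $\gamma\ge1$, every contiguous partition into at most $k$ parts that cuts at most $\gamma s\sqrt k$ edges inside $R$ has load $\Omega(k^{1/t}/\gamma)$.
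\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:weights} with $\mu=1$ and $Q=r^2$, so that there are $k$ blocks and $k$ bins. Let the blocks be the $r\times r$ squares that tile $R$. At most $\gamma rk$ edges are cut inside $R$. By Markov's inequality, at least half of the blocks contain at most $4\gamma r$ cut edges and at most four entire parts.

The $r/4$ outermost rings of such a block are disjoint cycles. One of them has at most $16\gamma$ cut edges, and so meets at most $16\gamma$ parts. A part that meets the central $\frac r2\times\frac r2$ square either meets this ring or lies inside the block. Thus at most $20\gamma$ parts meet the central square. One such block floods with probability $\Omega(1)$, and then some part has weight at least $r^2/(80\gamma)=k^{1/t}/(80\gamma)$.
\end{proof}

\section{Striping Algorithms}\label{sec:striping}

\subsection{Striping along One Path}\label{subsec:path}

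For $t\ge2$ we truncate the weights, as in~\cite{krt,hettle}. Let $\theta>0$ be the least number with
\[
\sum_v\E X_v\le k\theta\qquad\text{and}\qquad\sum_v\E(X_v-\theta)_+\le\theta .
\]
Put $N_v=\min\{X_v,\theta\}/\theta\in[0,1]$ and $u_v=\E N_v$. Then $\sum_vu_v\le k$, and every partition satisfies
\begin{equation}\label{eq:truncate}
L(\mathcal P)\le\theta\Big(1+\E\max_iN(V_i)\Big).
\end{equation}
We use two standard estimates, whose proofs are included in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:theta}
If the weights are pairwise independent, then $\theta\le2\,\OPT_S$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $W$ be a sum of $t$-wise independent variables with values in $[0,1]$, and let $A\ge\max\{1,\E W\}$. Then $\E(W-A)_+^t=O(A^{\lceil t/2\rceil})$.
\end{lemma}

These estimates already give the right bound for narrow margins.

\begin{lemma}\label{lem:path}
For $t$-wise independent weights, any Hamiltonian path can be cut into at most $k$ intervals with load $O(k^{1/t})\OPT_S$.
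\end{lemma}

\begin{proof}
If $t=1$ or $k=1$, a single interval suffices, since $\E X(V)\le k\,\OPT_S$. Otherwise, walk along the path and close an interval as soon as its $u$-weight reaches $2$. This gives at most $k/2+1\le k$ intervals $V_i$, each of $u$-weight less than $3$. By Jensen's inequality and Lemma~\ref{lem:moment},
\[
\E\max_iN(V_i)\le3+\Big(\sum_i\E(N(V_i)-3)_+^t\Big)^{1/t}=O(k^{1/t}).
\]
Now apply \eqref{eq:truncate} and Lemma~\ref{lem:theta}.
\end{proof}

\subsection{Random Stripes}\label{subsec:stripes}

To do better, we run $D$ thin stripes side by side, so that a surge is shared among $D$ parts. Straight stripes are not enough, because a surge could follow one of them. We therefore take the stripes to be level sets of a random perturbation of the row index.

Let $D=4^S$ with $S\ge0$ an integer. For $0\le s\le S$ put $a_s=4^{1-s}D$ and $\ell_s=2^{9-s}D$. Let $U_{s,b}$, for $0\le s<S$ and $b\in\Z^2$, be independent and uniform on $[0,1]$. For $z=(x,y)$ define
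\begin{align*}
\psi_{s,b}(z)&=\min\big\{1,\,(2-2\|z/\ell_s-b\|_\infty)_+\big\},\\
f_s(z)&=2a_s\cdot\operatorname{dist}\Big(\sum_bU_{s,b}\psi_{s,b}(z),\,\Z\Big),\qquad
h_s(z)=y+\sum_{i<s}f_i(z),\qquad h=h_S.
\end{align*}
These functions have three properties.
\begin{itemize}
\item[(F1)] \emph{For each $z$, the value $f_s(z)$ is uniform on $[0,a_s]$.} Some $\psi_{s,b}(z)$ equals $1$, so the sum inside $f_s$ is uniform modulo $1$.
\item[(F2)] \emph{On each cell $\ell_s(b+[0,1)^2)$, the function $f_s$ depends only on the four variables at the corners of the cell.} Hence its restrictions to the cells with a given value of $b\bmod 2$ are independent.
\item[(F3)] \emph{The function $h_s$ changes by at most $1/4$ along a horizontal edge, and increases by between $3/4$ and $5/4$ when $y$ increases by one. Also, $0\le h_s-y\le6D$.} Each $\psi_{s,b}$ is $(2/\ell_s)$-Lipschitz, and only four are nonzero on a cell. So $f_s$ has Lipschitz constant at most $16a_s/\ell_s=2^{-s-3}$. These constants sum to at most $1/4$, and $\sum_sa_s<6D$.
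\end{itemize}

For $j\in\Z$, \emph{stripe} $j$ is $\{z\in\Z^2:2j\le h(z)<2j+2\}$. By (F3), a stripe meets each column in an interval. This interval contains a point with $h\in[2j+\frac14,2j+\frac74)$, and both horizontal neighbors of that point lie in the stripe. So the restriction of a stripe to any range of consecutive columns is connected.

For $0\le c<D$, \emph{track} $c$ is the union $T_c$ of the stripes $j$ with $j\equiv c$ or $j\equiv-1-c\pmod{2D}$. The next lemma is the main step of the upper bound. It loses no logarithmic factor, although it controls all $D$ tracks at once.

\begin{lemma}\label{lem:tracks}
There is an absolute constant $C$, and for each $p\ge1$ a constant $C_p$, such that the following holds. For every finitely supported $w:\Z^2\to[0,1]$ with total weight $W$, and every $\lambda\ge D$,
\[
\Pr\Big[\max_cw(T_c)>C\lambda\Big]\le C_p\Big(\frac{W}{D\lambda}\Big)^p .
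\]
\end{lemma}

\noindent\textbf{Proof Sketch:} Map the weight to the circle $\mathbb R/4D\Z$ by $h_s$, and consider its largest density on an arc of length $a_s$. By (F1), after we add $f_s$, no arc has a larger expected density than this. By (F2) and (F3), the true density is concentrated, and the errors shrink geometrically in $s$. When $W$ is small, the first scales need no argument, which yields the stated tail. The full proof is in Appendix~\ref{app:proofs}.\qed

\subsection{The Multiscale Striping Algorithm}

Algorithm~\ref{alg:striping} leads the $D$ tracks back and forth across the core, turning in the margin. It cuts all of them at the same places, so that each resulting bundle of $D$ parts has expected truncated weight $O(D)$.

\begin{algorithm}[t]\small
\caption{\textsc{Multiscale Striping}}\label{alg:striping}
\begin{algorithmic}
\State \textbf{Input:} A grid graph, integers $t\ge1$ and $k\ge4$, a margin $d\ge8$, and the numbers $u_v$ of Section~\ref{subsec:path}. If $t=1$, use $u_v=0$ instead.
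\State \textbf{Output:} A contiguous partition into at most $k$ parts.
\State \textbf{Step 1. Draw the stripes.} Let $D$ be the largest power of four with $D\le\min\{d/8,\,k^{1/(t+\tau)}\}$. Draw $h$ as in Section~\ref{subsec:stripes}. \emph{Band} $i$ consists of stripes $iD,\dots,iD+D-1$.
\State \textbf{Step 2. List the slices.} Let $\Sigma_i$ be the set of rows $y$ with $2iD-6D\le y<2iD+2D$. For each $i$ such that $\Sigma_i$ contains a core row, and each core column $x$, \emph{slice} $(i,x)$ is $\{x\}\times\Sigma_i$. List the slices by increasing $i$, from left to right for even $i$ and from right to left for odd $i$.
\State \textbf{Step 3. Group the slices.} Scan the list, closing a group as soon as the $u$-weights of its slices sum to at least $8D$. Any remaining slices form a last group.
\State \textbf{Step 4. Form the parts.} For each group $j$ and track $c$, let $V_{j,c}$ be the union, over the slices $(i,x)$ of the group, of the vertices of $T_c$ in band $i$ and column $x$.
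\State \textbf{Step 5. Make the turns.} Whenever a group passes from band $i$ to band $i+1$, do the following for $r=1,\dots,D$. In the column where band $i$ ends, pick a vertex of stripe $(i+1)D-r$ and a vertex of stripe $(i+1)D+r-1$. From each, walk $r$ steps horizontally into the margin, and join the two endpoints vertically. Add this path to the part containing its ends.
\State \textbf{Step 6. Fill the margin.} While some unassigned vertex has an assigned neighbor, add it to that neighbor's part.
\State \Return the parts $V_{j,c}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $t\ge1$. On every grid graph with $t$-wise independent weights of margin $d$, we have $\OPT_C=O(\Lambda)\OPT_S$. If $k\ge4$ and $d\ge8$, then \textsc{Multiscale Striping} always returns a contiguous partition into at most $k$ parts, and its load, averaged over the choice of $h$, is $O(\Lambda)\OPT_S$.
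\end{theorem}

\noindent If $k<4$ or $d<8$, then $\mu_*\le8$, so $k^{1/t}=O(\Lambda)$. The bound then follows from Lemma~\ref{lem:path} applied to the row-by-row snake path. We may therefore assume $k\ge4$ and $d\ge8$.

\medskip\noindent\textbf{Proof of feasibility:} By (F3), band $i$ lies in the $8D$ rows of $\Sigma_i$. Since $d\ge8D$, all slices lie in the grid. Step~4 assigns every core vertex, and assigns no vertex twice.

A slice has $u$-weight at most $8D$, so a group has $u$-weight less than $16D$. Each vertex lies in at most four slices, so the slices have total $u$-weight at most $4k$. As $D\le\sqrt k\le k/2$, the number of groups is at most $k/(2D)+1\le k/D$. Hence there are at most $k$ parts.

Each band contains exactly one stripe of each track. After Step~4, a part therefore consists of one connected piece of a stripe in each of several consecutive bands. The two stripes joined in Step~5 have indices summing to $-1$ modulo $2D$, so they belong to the same track, and Step~5 connects each part. The $D$ paths of one turn are nested, and hence disjoint. Different turns on the same side of the core use disjoint ranges of rows. Step~6 preserves connectivity and assigns all remaining vertices. Steps~5 and~6 add only vertices of weight zero.

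\medskip\noindent\textbf{Proof of balance:} Put $\lambda_0=(k/D^\tau)^{1/t}$. We have $\lambda_0\ge D$ because $D^{t+\tau}\le k$, and $\lambda_0=O(\Lambda)$ because $D\ge\mu_*/36$. It suffices to bound the average load by $O(\lambda_0)\OPT_S$.

First let $t=1$. Fix an outcome $X\ne0$, and let $M=\max_vX_v$. Apply Lemma~\ref{lem:tracks} to $w=X/M$ with $p=2$, and integrate the tail over $\lambda\ge D+W/D$. The mean over $h$ of $\max_cX(T_c)$ is $O(DM+X(V)/D)$. Since $\E M\le\OPT_S$ and $\E X(V)\le k\,\OPT_S$, the average load is $O(D+k/D)\OPT_S=O(\lambda_0)\OPT_S$.

Now let $t\ge2$. Let $R_j$ be the union of the slices of group $j$. This set does not depend on $h$, and $N(V_{j,c})\le N(T_c\cap R_j)$. Put $W_j=N(R_j)$, so that $\E W_j\le16D$, and let
\[
Z=\Big(\sum_j(W_j-16D)_+^t\Big)^{1/t}.
\]
By Lemma~\ref{lem:moment}, $\E Z^t=O(kD^{\lceil t/2\rceil-1})=O((D\lambda_0)^t)$. Hence $\lambda_1=\lambda_0+Z/D$ has mean $O(\lambda_0)$. Moreover $k/D=\lambda_0^tD^{\tau-1}\le\lambda_0^{2t}$, so
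\[
\sum_jW_j^{2t}\le4^t\Big(\frac kD(16D)^{2t}+Z^{2t}\Big)=O\big((D\lambda_1)^{2t}\big).
\]
Condition on $X$, and apply Lemma~\ref{lem:tracks} with $p=2t$ to the restriction of $N$ to each $R_j$. For $\lambda\ge\lambda_1$, a union bound gives
\[
\Pr\Big[\max_{j,c}N(V_{j,c})>C\lambda\ \Big|\ X\Big]\le C_{2t}\sum_j\Big(\frac{W_j}{D\lambda}\Big)^{2t}=O\big((\lambda_1/\lambda)^{2t}\big).
\]
So the conditional mean of the maximum is $O(\lambda_1)$, and its overall mean is $O(\lambda_0)$. Inequality~\eqref{eq:truncate} and Lemma~\ref{lem:theta} complete the proof.\qed

\medskip
Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

The constant price of contiguity in~\cite{hettle} does not extend to any fixed degree of independence. Under $t$-wise independence the worst-case price on grid graphs is a power of $k$, whose order we have determined for every margin width. Without a margin, cutting a Hamiltonian path is optimal in the worst case up to a constant. With a wide margin, interleaved parts do polynomially better, but in the worst case they cannot be compact. We have not shown that the trade-off in Theorem~\ref{thm:compact} is tight for general weights. Finding the best balance available under a given budget of cut edges remains open.

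\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Let $\beta$ be the probability mass function of $\mathrm{Bin}(q,1/Q)$. Put $r=\lceil\sqrt\mu\rceil$, so that $r\le\mu$ and $r^2\le4\mu$. Let $J=\{\mu,\dots,\mu+(t+1)r-1\}$, which is a subset of $\{1,\dots,q-1\}$.

\emph{A lower bound for $\beta$ on $J$.} The mode of $\beta$ is $\mu$. By Chebyshev's inequality, the fewer than $4r$ integers with $|x-\mu|<2r$ carry mass at least $3/4$. So $\beta(\mu)\ge3/(16r)$. For $x\in J$, using $Q-1\ge2(t+1)$,
\[
\frac{\beta(x+1)}{\beta(x)}=\Big(1-\frac{x-\mu}{\mu(Q-1)}\Big)\frac{\mu}{x+1}\ge\Big(1-\frac r{2\mu}\Big)e^{-(t+1)r/\mu}\ge e^{-(t+2)r/\mu}.
\]
Hence $\beta(x)\ge c_1/r$ on $J$, where $c_1=\frac3{16}e^{-4(t+1)(t+2)}$. Set $c_0=c_1/10$.

\emph{Interpolation.} For each $j\in\{0,\dots,r-1\}$ take the $t+1$ nodes $x_i=\mu+j+ir$, $0\le i\le t$. If $t$ is odd, replace $x_0$ by $0$. Every polynomial $P$ of degree at most $t$ satisfies
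\[
P(q)=\sum_{i=0}^tP(x_i)\prod_{i'\ne i}\frac{q-x_{i'}}{x_i-x_{i'}} .
\]
The nonzero nodes are at distance at least $\sqrt\mu$ from each other and at least $\mu$ from $0$. So each product has absolute value at most $q^t/\mu^{\lceil t/2\rceil}=c_0/\eta$. For odd $t$, the product belonging to the node $0$ is negative. Each point of $J$ is a node for at most one $j$. Averaging over $j$ gives a function $\sigma$ supported on $J\cup\{0\}$ with
\[
\sum_x\sigma(x)P(x)=P(q)\quad(\deg P\le t),\qquad \eta|\sigma(x)|\le\frac{c_0}r\le\frac{\beta(x)}{10}\quad(x\in J),
\]
and with $\eta_0:=-\eta\sigma(0)\in[0,c_0]$. Note also that $\eta\le c_0\le1/10$. For $0\le x\le q$ define
\[
\kappa(x)=\frac{\beta(x)-\eta\sigma(x)\mathbf 1[x\in J]}{(1-\eta-\eta_0)\beta(x)}\in\Big[\frac12,\frac32\Big].
\]
Taking $P=1$ shows that $\sum_x\sigma(x)=1$, and therefore $\sum_x\beta(x)\kappa(x)=1$.

\emph{The rule.} Return the all-ones vector with probability $\eta$, and the zero vector with probability $\eta_0$. In the remaining case, return $Y$ with probability $\frac12(1+\kappa(|Y|)-\kappa(|Y'|))$, and $Y'$ otherwise. Here $|Y|$ is the number of ones in $Y$. Property (a) is immediate.

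For the inputs in (b), the remaining case returns a given vector $y$ with conditional probability
\[
2\Pr[Y=y]\cdot\tfrac12\big(1+\kappa(|y|)-\E\kappa(|Y'|)\big)=\Pr[Y=y]\,\kappa(|y|).
\]
So the output is exchangeable, and its number of ones $K$ has distribution $\beta+\eta(\delta_q-\sigma)$, where $\delta_q$ is the point mass at $q$. This distribution has the same first $t$ moments as $\beta$. For $i\le t$, any $i$ specified output bits are thus all one with probability $\E\binom Ki/\binom qi=Q^{-i}$. Inclusion--exclusion gives (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:theta}}]
We have $\sum_v\E X_v\le k\,\OPT_S$, and $M=\max_vX_v$ has mean at most $\OPT_S$. Let $x\ge2\,\OPT_S$, and let $K$ count the vertices with $X_v>x$. Pairwise independence gives $\E K^2\le\E K+(\E K)^2$. By the Cauchy--Schwarz and Markov inequalities,
\[
\frac{\E K}{1+\E K}\le\Pr[M>x]\le\frac12 .
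\]
Hence $\E K\le2\Pr[M>x]$. Integrating over $x\ge2\,\OPT_S$ gives $\sum_v\E(X_v-2\,\OPT_S)_+\le2\E M\le2\,\OPT_S$. So $2\,\OPT_S$ satisfies both conditions that define $\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moment}}]
Write $W=\sum_vN_v$ and $\bar W=W-\E W$. For $j\le t$, expand $\E\bar W^j$ into products of centered variables. Each expectation factorizes, and it vanishes if some variable occurs exactly once. For $i\ge2$ we have $|\E(N_v-\E N_v)^i|\le\E N_v$. So each partition of the $j$ factors into classes of size at least two contributes at most $A^{\lfloor j/2\rfloor}$ in absolute value. It follows that $|\E\bar W^j|=O(A^{\lfloor j/2\rfloor})$.

For even $t$, use $(W-A)_+^t\le\bar W^t$. For odd $t$, use $(W-A)_+^t\le W\bar W^{t-1}=\bar W^t+(\E W)\bar W^{t-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tracks}}]
We will take $C_p\ge1$, so we may assume $0<W\le D\lambda$. For a half-open arc $I$ of the circle $\mathbb R/4D\Z$, let $w_s(I)$ be the total weight of the points $z$ with $h_s(z)\bmod4D\in I$. Define
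\[
\nu_s=\max\{w_s(I)/a_s:|I|=a_s\},\qquad\varepsilon_s=2^{-s/4}.
\]
We claim that there is an absolute constant $c>0$ such that, for $s<S$ and $\lambda'\ge D$, and for every choice of $f_0,\dots,f_{s-1}$ with $\nu_s\le\lambda'$,
\begin{equation}\label{eq:step}
\Pr\big[\nu_{s+1}>(1+\varepsilon_s)^2\lambda'\ \big|\ f_0,\dots,f_{s-1}\big]\le8^{s+1}\exp(-c\,2^{s/2}).
\end{equation}
To prove it, fix $f_0,\dots,f_{s-1}$ and an arc $I$ of length $(1+\varepsilon_s)a_{s+1}$. Note that $4\le|I|\le2D$.

\emph{The mean.} By (F1),
\[
\E\,w_{s+1}(I)=\frac1{a_s}\int_Iw_s\big([\xi-a_s,\xi)\big)\,d\xi\le\lambda'|I|=:M.
\]

\emph{The contribution of a cell.} A cell of (F2) has $\ell_s$ columns, each with $\ell_s\le512D$ lattice points. By (F3), the values of $h_{s+1}$ in one such column are at least $3/4$ apart and span at most $640D$. They meet at most $162$ of the lifts of $I$ to $\mathbb R$, and each lift contains at most $\frac43|I|+1\le2|I|$ of them. So each cell contributes at most $\Delta=324\,\ell_s|I|$ to $w_{s+1}(I)$.

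\emph{Concentration.} By (F2), the cells fall into four classes, and the contributions within a class are independent. As in~\cite{janson}, apply H\"older's inequality across the classes and the usual exponential moment bound within each. For $\alpha>0$ this gives
\[
\E\,e^{\alpha w_{s+1}(I)}\le\exp\Big(M\,\frac{e^{4\alpha\Delta}-1}{4\Delta}\Big).
\]
Choose $\alpha$ with $e^{4\alpha\Delta}=1+\varepsilon_s$. Since $\varepsilon_s\le1$ and $\lambda'/\ell_s\ge2^{s-9}$, Markov's inequality yields
\[
\Pr\big[w_{s+1}(I)>(1+\varepsilon_s)M\big]\le\exp\Big(-\frac{\varepsilon_s^2M}{12\Delta}\Big)\le\exp(-c\,2^{s/2}).
\]

\emph{All arcs.} Apply this bound to the arcs $I$ whose starting point is a multiple of $\varepsilon_sa_{s+1}$ in $[0,4D)$. There are $\lceil4^{s+1}/\varepsilon_s\rceil\le8^{s+1}$ of them, and every arc of length $a_{s+1}$ lies in one of them. If none has weight above $(1+\varepsilon_s)M$, then $\nu_{s+1}\le(1+\varepsilon_s)^2\lambda'$. This proves~\eqref{eq:step}.

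\emph{All scales.} Let $s_0$ be the largest $s\le S$ with $W\le\lambda a_s$. It exists because $a_0=4D$, and $\nu_{s_0}\le\lambda$ holds with certainty. Let $C'=\prod_{s\ge0}(1+\varepsilon_s)^2<\infty$. If $s_0=S$, then $\nu_S\le C'\lambda$ always. Otherwise $W>\lambda a_{s_0+1}$, which means $4^{-s_0}<W/(D\lambda)$. Apply~\eqref{eq:step} for $s=s_0,\dots,S-1$ with $\lambda'=\lambda\prod_{s_0\le i<s}(1+\varepsilon_i)^2$. For a suitable $C_p$ we obtain
\[
\Pr[\nu_S>C'\lambda]\le\sum_{s\ge s_0}8^{s+1}\exp(-c\,2^{s/2})\le C_p\,4^{-ps_0}\le C_p\Big(\frac W{D\lambda}\Big)^p .
\]
Finally, $a_S=4$, and a track is the preimage under $h$ of two arcs of length $2$. So every track has weight at most $8\nu_S$, and the lemma holds with $C=8C'$.
\end{proof}

\end{document}
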